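# A SHORT PROOF OF THE SPIRALING THEOREM FOR AVERAGED ITERATIONS OF FOLDINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lawrence and Spingarn on which Lenoir and Mahey base their analysis of polyhedral splitting methods: averaged iterates of a positively homogeneous folding which tend to zero eventually span, with nonnegative coefficients, a subspace where the folding is an isometry. The proof minimizes the angle between a point and its image over the points attracted to the origin. It applies to every nonexpansive norm-preserving operator of a finite-dimensional Euclidean space, and shows that the subspace is reached after one step. For orbits tending to zero, it also gives the exact rate for every relaxation parameter in $]0,1[$.

*Mathematics Subject Classification.* 47H09, 65K05, 90C25.
*Key words and phrases.* Operator splitting, foldings, averaged iterations.

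## 1. Introduction

The question studied here comes from the problem

$$\text{Minimize}\quad F(y)+C(y),\qquad y\in\mathbb R^n, \tag{1}$$

where $F$ and $C$ are proper polyhedral convex functions. Write $N_F=2(I+\partial F)^{-1}-I$, define $N_C$ likewise, and put $\mathcal F=N_C\circ N_F$. The relaxed Douglas-Rachford method [8] is the recursion

$$s^{k+1}=(1-\alpha)s^k+\alpha\mathcal F(s^k),\qquad 0<\alpha<1. \tag{2}$$

Its iterates tend to wind around their limit, an effect observed by Eckstein [4].

When $\mathcal F$ is differentiable at the limit, linear algebra accounts for this behavior. For two subspaces, the rate of the case $\alpha=\frac12$ is the cosine of the Friedrichs angle [1], and the space explored by the iterates is described in [2]. In general, the limit may lie on the boundary of several affine pieces of $\mathcal F$, and one has to show that the iteration nevertheless becomes linear. For $\alpha=\frac12$, this is the spiraling theorem of Lawrence and Spingarn [6]. It is the central statement of the paper of Lenoir and Mahey [7, Theorem 4.1], who quote it without proof, deduce a bound on the rate, and use it to motivate an accelerated method. More recently, Dao, Dressler, Liao and Roshchina [3] analyzed the method for two convex cones in the plane by means of circle dynamics. They also showed, for cones in any dimension, that an orbit which reaches the origin does so in at most one step.

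In the following, we prove the spiraling theorem from one elementary lemma. Among the points whose iterates tend to zero, take one which the operator turns through the smallest angle. Unless this angle is $\pi$, the triangle inequality forces the whole orbit of that point into a plane, and this plane splits off as a rotation. The argument uses neither the polyhedral pieces nor the limiting directions of an orbit.

The lemma and the theorem occupy Section 3 and the beginning of Section 4. They concern any nonexpansive norm-preserving operator in finite dimension. Section 2 checks that foldings locally have this form. The remainder derives the rates of [7] and examines the starting points for which the rate formula of the accelerated method holds.

Three ingredients are classical. Extracting an invariant subspace from an extremal vector imitates the variational proof of the spectral theorem. Inequality (7) below is a spherical form of the usual proof that residuals of averaged iterations decrease (see for instance [5]). Multiples of a polynomial with nonnegative coefficients go back at least to Meissner [9].

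The only earlier proof we know of is that of [6]. We have not had access to its text and take the statement from [7]. We therefore cannot compare the two proofs line by line, nor exclude that some of our steps or refinements appear there. No result of [6] or [7] is used.

## 2. Technical background

Hereafter, $X$ is a finite-dimensional Euclidean space, and $\operatorname{cone}(A)$ is the set of finite nonnegative combinations of elements of $A$. The angle $\angle(x,y)\in[0,\pi]$ between nonzero vectors is the spherical distance between their directions, so it satisfies the triangle inequality.

We consider operators $T:X\to X$ such that

$$\|Tx-Ty\|\leqslant\|x-y\|,\qquad \|Tx\|=\|x\|\qquad (x,y\in X). \tag{3}$$

Squaring the first relation and using the second gives

$$\langle Tx,Ty\rangle\geqslant\langle x,y\rangle,\qquad\text{hence}\qquad \angle(Tx,Ty)\leqslant\angle(x,y)\quad(x,y\neq0). \tag{4}$$

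Such an operator is positively homogeneous, since for $t\geqslant0$

$$\|T(tx)-tTx\|^2=2t^2\|x\|^2-2t\langle T(tx),Tx\rangle\leqslant0. \tag{5}$$

**Definition 2.1.** A *folding* is a nonexpansive map $\mathcal F:\mathbb R^n\to\mathbb R^n$ which is isometric on each member of a locally finite covering of $\mathbb R^n$ by closed polyhedra.

**Proposition 2.1.** *Let $\mathcal F$ be a folding, or let $\mathcal F=N_C\circ N_F$ with $F$ and $C$ proper polyhedral convex. At every point $\bar s$, the semi-derivative $T=D\mathcal F(\bar s)$ exists and satisfies (3). Moreover, $\mathcal F(\bar s+x)=\mathcal F(\bar s)+Tx$ for all $x$ in some ball centered at $0$.*

*Proof.* We first check that $\|\mathcal F(s)-\mathcal F(\bar s)\|=\|s-\bar s\|$ for $s$ near $\bar s$. For a folding, this holds because every piece which meets a small enough neighborhood of $\bar s$ contains $\bar s$.

In the second case, it suffices to treat $N_F$, which is nonexpansive, since the property passes to compositions. Write $s=y+u$ with $u\in\partial F(y)$, so that $N_F(s)=y-u$ and $(y,u)$ depends continuously on $s$. Write $\bar s=\bar y+\bar u$ in the same way. For $y$ near $\bar y$ we have $\partial F(y)\subset\partial F(\bar y)$, because the affine pieces and constraints active at $y$ are active at $\bar y$. The same applies to the conjugate $F^*$, which is polyhedral and satisfies $\partial F^*=(\partial F)^{-1}$ [10, Theorems 19.2 and 23.5].

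Thus, for $s$ near $\bar s$, both $u$ and $\bar u$ belong to $\partial F(y)\cap\partial F(\bar y)$. Monotonicity, applied to the two possible pairings, gives $\langle y-\bar y,u-\bar u\rangle=0$. Hence $\|N_F(s)-N_F(\bar s)\|=\|s-\bar s\|$.

In both cases, $G(x)=\mathcal F(\bar s+x)-\mathcal F(\bar s)$ satisfies (3) on a ball centered at $0$. By the computation (5), $G(tx)=tG(x)$ for $x$ in this ball and $0\leqslant t\leqslant 1$. The positively homogeneous extension of $G$ is the required operator $T$. □

## 3. Rotation planes of norm-preserving operators

Let $T$ satisfy (3). For $0<\alpha<1$, we set

$$J=(1-\alpha)I+\alpha T,\qquad S=\{x\in X:\ J^kx\to0\}.$$

The operator $J$ is nonexpansive and positively homogeneous, and $S$ is a cone with $J(S)\subset S$. This cone is closed, because $\limsup_k\|J^kx\|\leqslant\|x-y\|$ for every $x\in X$ and $y\in S$.

**Definition 3.1.** A two-dimensional subspace $P$ is a *rotation plane* of $T$ if $T(P^\perp)\subset P^\perp$ and there is a rotation $\rho$ of $P$, of angle in $]0,\pi[$, such that

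$$T(p+q)=\rho p+Tq\qquad(p\in P,\ q\in P^\perp). \tag{6}$$

**Lemma 3.1.** *If $Tx\neq-x$ for some $x\in S$, then $T$ has a rotation plane.*

*Proof.* By compactness, $\angle(x,Tx)$ attains its minimum $\theta$ over $S\setminus\{0\}$ at a unit vector $u$. We have $\theta<\pi$ by hypothesis, and $\theta>0$ because $S$ contains no nonzero fixed point of $T$. Let $P=\operatorname{span}(u,Tu)$, let $\Pi$ be the orthogonal projector onto $P$, and let $\rho$ be the rotation of $P$ of angle $\theta$ with $\rho u=Tu$. The map $(1-\alpha)I+\alpha\rho$ is a positive multiple of a rotation of $P$ in the same direction, through an angle $\varphi\in\,]0,\theta[$.

*The orbit of $u$ stays in $P$.* Suppose that $x\in S\cap P$ is nonzero and $Tx=\rho x$. Then $y=Jx$ is a nonzero element of $S\cap P$, with $\angle(x,y)=\varphi$ and $\angle(y,Tx)=\theta-\varphi$. The minimality of $\theta$, the triangle inequality and (4) give

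$$\theta\leqslant\angle(y,Ty)\leqslant\angle(y,Tx)+\angle(Tx,Ty)\leqslant(\theta-\varphi)+\varphi=\theta. \tag{7}$$

Equality therefore holds throughout. So $Ty$ makes the angle $\theta$ with $y$ and the angle $\varphi$ with $Tx=\rho x$, exactly as $\rho y$ does. Since $\|Ty\|=\|\rho y\|$ and the vectors $y,\rho x$ span $P$, we get $\Pi Ty=\rho y$. Equality of the norms then gives $Ty=\rho y$.

By induction, the vectors $u^k=J^ku$ lie in $P\setminus\{0\}$, satisfy $Tu^k=\rho u^k$, and turn by $\varphi$ at each step.

*The plane $P$ splits off.* For any $z\in X$, (4) gives

$$\langle\rho u^k,\Pi Tz\rangle=\langle Tu^k,Tz\rangle\geqslant\langle u^k,z\rangle=\langle\rho u^k,\rho\Pi z\rangle .$$

Thus the vector $\Pi Tz-\rho\Pi z\in P$ has a nonnegative inner product with every $\rho u^k$. The directions of the $\rho u^k$ travel around the circle in steps $\varphi<\pi$, so they enter every open half-circle. Consequently

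$$\Pi Tz=\rho\Pi z\qquad(z\in X).$$

In particular $T(P^\perp)\subset P^\perp$. Finally, for $p\in P$ and $q\in P^\perp$, the vector $T(p+q)-Tq$ has norm at most $\|p\|$, while its projection onto $P$ is $\rho p$. It is therefore equal to $\rho p$. □

The restriction of $T$ to the orthogonal complement of a rotation plane again satisfies (3). We may thus remove rotation planes one at a time until none is left. This yields an orthogonal decomposition, independent of $\alpha$,

$$X=E\oplus W,\qquad E=P_1\oplus\dots\oplus P_r\quad(r\geqslant0),$$

such that $T(W)\subset W$, the restriction $T|_W$ has no rotation plane, and

$$T(p_1+\dots+p_r+w)=\rho_1p_1+\dots+\rho_rp_r+Tw\qquad(p_j\in P_j,\ w\in W). \tag{8}$$

Here $\rho_j$ is a rotation of $P_j$ of angle $\theta_j\in\,]0,\pi[$. We put $A_j=(1-\alpha)I+\alpha\rho_j$.

**Proposition 3.1.** *Let $e^0=p_1+\dots+p_r+w$, with $p_j\in P_j$ and $w\in W$, and suppose that $e^k=J^ke^0$ tends to $0$. Then*

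$$e^k=A_1^kp_1+\dots+A_r^kp_r+(1-2\alpha)^kw\qquad(k\geqslant1). \tag{9}$$

*Proof.* By (8), $e^k=\sum_jA_j^kp_j+J^kw$, and the terms are mutually orthogonal. Hence $w$ and all its iterates belong to $S\cap W$. Lemma 3.1, applied to $T|_W$, shows that $T=-I$ on $S\cap W$. So $J=(1-2\alpha)I$ on this set. □

## 4. Asymptotic behavior of averaged iterations

We can now prove the spiraling theorem. By Proposition 2.1, the statement of [7, Theorem 4.1] is the case where $T=D\mathcal F$ for a folding $\mathcal F$. The rank $K$, unspecified there, can be taken equal to $1$.

**Theorem 4.1.** *Let $T$ satisfy (3), and let $e^{k+1}=\frac12(e^k+Te^k)$ converge to $0$. Then there is a subspace $V$ such that*

i) *$\operatorname{span}(e^k,e^{k+1},\dots)=V=\operatorname{cone}(e^k,e^{k+1},\dots)$ for every $k\geqslant1$;*

ii) *the restriction of $T$ to $V$ is a linear isometry of $V$ onto itself.*

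*Proof.* With $\alpha=\frac12$, (9) shows that $e^k\in E$ for $k\geqslant1$. On $E$, the operator $T$ is a linear isometry, and $J$ acts on $P_j$ as $c_j=\cos(\theta_j/2)>0$ times a rotation of angle $\theta_j/2$.

Choose an integer $m_j\geqslant1$ with $\cos(m_j\theta_j/2)\leqslant0$. The polynomial

$$g(t)=\prod_{j=1}^r\Big(t^{2m_j}-2c_j^{m_j}\cos(m_j\theta_j/2)\,t^{m_j}+c_j^{2m_j}\Big)$$

has nonnegative coefficients, and $g(0)>0$. It annihilates $J|_E$, since its $j$-th factor is the characteristic polynomial of $A_j^{m_j}$ evaluated at $t^{m_j}$. The relation $g(J|_E)e^k=0$ gives

$$-e^k\in\operatorname{cone}(e^{k+1},e^{k+2},\dots)\qquad(k\geqslant1).$$

It follows that, for $k\geqslant1$, the cone generated by $e^k,e^{k+1},\dots$ equals their span, and that this span $V$ does not depend on $k$. Finally, $V\subset E$ is invariant under $J$, hence under $T=2J-I$. This proves ii). □

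**Remark 4.1.** The rank $1$ cannot be replaced by $0$, as shown by $Tx=|x|$ on $\mathbb R$ with $e^0=-1$. The theorem also applies to compositions of reflections across closed convex cones which need not be polyhedral, since these satisfy (3).

Formula (9) gives the rate for every relaxation parameter.

**Corollary 4.1.** *Under the assumptions of Proposition 3.1, either all the $p_j$ vanish and $e^k=(1-2\alpha)^ke^0$ for $k\geqslant1$, or*

$$\lim_{k\to\infty}\frac{\|e^{k+1}\|}{\|e^k\|}=\Big[(1-2\alpha)^2\sin^2\frac{\theta}{2}+\cos^2\frac{\theta}{2}\Big]^{1/2},\qquad\theta=\min\{\theta_j:\ p_j\neq0\}. \tag{10}$$

*For $\alpha=\frac12$, this limit is $\cos(\theta/2)$, and $\theta$ is the smallest rotation angle of $T|_V$.*

*Proof.* The map $A_j$ multiplies norms by $a_j=|1-\alpha+\alpha\exp(\mathrm i\theta_j)|$, and

$$a_j^2=(1-2\alpha)^2\sin^2\frac{\theta_j}2+\cos^2\frac{\theta_j}2=1-4\alpha(1-\alpha)\sin^2\frac{\theta_j}2 .$$

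So $a_j$ decreases as $\theta_j$ increases, and $a_j>|1-2\alpha|$. By (9),

$$\|e^k\|^2=\sum_ja_j^{2k}\|p_j\|^2+(1-2\alpha)^{2k}\|w\|^2,$$

which gives (10).

For $\alpha=\frac12$, a real polynomial annihilates $T|_V$ if and only if its value at $T|_E$ kills $e^1$. This happens if and only if it vanishes at $\exp(\mathrm i\theta_j)$ whenever $p_j\ne0$. These $\theta_j$ are therefore the rotation angles of $T|_V$. □

**Link with the polyhedral case.** Let the sequence (2) converge to $\bar s$, which is then a fixed point of $\mathcal F$, and put $T=D\mathcal F(\bar s)$. Once the error $e^k=s^k-\bar s$ enters the ball of Proposition 2.1, it stays there and satisfies $e^{k+1}=Je^k$. After a shift of the index, Corollary 4.1 applies, and so does Theorem 4.1 if $\alpha=\frac12$. The rate bounds of [7, Section 4] follow. The bound for general $\alpha\in\,]0,1[$, derived there when $N_F$ and $N_C$ are differentiable, holds without that assumption.

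## 5. Skipping the averaging steps

Given positive integers $L_0=1,L_1,\dots,L_a$, the accelerated method of [7] iterates an operator whose local form at a fixed point is

$$\mathcal R=\tfrac12(I+T^{L_0})\circ\dots\circ\tfrac12(I+T^{L_a}).$$

We keep assumption (3) and the decomposition (8), and set $\gamma_j=\prod_{l=0}^a|\cos(L_l\theta_j/2)|$.

**Proposition 5.1.** *Let $e=p_1+\dots+p_r\in E$. Then either $\mathcal Re=0$, or*

$$\lim_{q\to\infty}\frac{\|\mathcal R^{q+1}e\|}{\|\mathcal R^qe\|}=\max\{\gamma_j:\ p_j\neq0\}.$$

*The assumption $e\in E$ holds in each of the following cases:*

i) *$e=e^k$ with $k\geqslant1$, for a sequence as in Theorem 4.1;*

ii) *$T$ is linear and $e=\mathcal Re'$, where $\mathcal R^qe'\to0$.*

*Proof.* On $P_j$, the map $\frac12(I+\rho_j^L)$ multiplies norms by $|\cos(L\theta_j/2)|$. Hence $\|\mathcal R^qe\|^2=\sum_j\gamma_j^{2q}\|p_j\|^2$ for $q\geqslant1$, which gives the first assertion.

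Case i) follows from (9). In case ii), $T|_W$ is an orthogonal map without rotation plane, so $W$ is the sum of its eigenspaces for $1$ and $-1$. On the first, $\mathcal R$ is the identity, so $e'$ has no component there. On the second, $\mathcal R$ vanishes because $L_0=1$. □

This is the rate formula of [7, Section 5.2]. When $T$ is not linear, an accelerated orbit may tend to $0$ without ever entering $E$, so some restriction on the starting point is needed.

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $F$ be the indicator function of the closed lower half-plane, and $C$ that of the line spanned by $v=\exp(\mathrm i\pi/3)$. The operator $T=N_C\circ N_F$ sends $\exp(\mathrm it)$ to $\exp(\mathrm i(2\pi/3+|t|))$ for $|t|\leqslant\pi$. It is not injective, so it has no rotation plane and $E=\{0\}$.

Take $(L_0,L_1)=(1,2)$. We have $Tv=-1$ and $T^2v=\exp(-\mathrm i\pi/3)$, so $\frac12(v+T^2v)=\frac12$. Moreover $\frac12(1+T(1))=v/2$. Hence $\mathcal R^qv=4^{-q}v$, and the accelerated orbit tends to $0$ along a half-line.

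## 6. Conclusion

The spiraling theorem follows from the equality case of a single triangle inequality. The proof needs only nonexpansiveness, preservation of the norm and finite dimension. For orbits which tend to zero, it gives the closed formula (9), from which the local rates of the relaxed polyhedral Douglas-Rachford method can be read. A description of the accelerated orbits which start outside $E$, for nonlinear $T$, is not attempted here.
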